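# Exact Gain Thresholds for Saturated PI Control of Uncertain Systems Under Control-Derivative Dependent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies saturated PI control of a scalar output whose disturbance is bounded, in amplitude and in slope, by the largest control derivative over a window of length $\tau$. The input gain is uncertain and time-varying, and the actuator is assumed to dominate the exogenous disturbance. Alamir, Dobrowolski and Mohammed gave sufficient tuning conditions for this class. Here, two exact thresholds $\lambda_s<\lambda_c$ are found for the proportional gain. For every integral gain, the worst-case ultimate error is finite below $\lambda_c$ and infinite above it. Above $\lambda_s$, it grows at least linearly for large $\tau$. Below $\lambda_s$, and for an explicit range of integral gains, it has a bound that is independent of $\tau$ and vanishes with the exogenous disturbance. On the tuning used in the earlier example, the guaranteed error falls from $50.6$ to $0.091$.

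## 1. Introduction

This paper concerns the tuning of a simple output feedback in the following situation:

1. The output integrates the difference between a saturated control and a disturbance, through an uncertain gain.
2. Fast control moves excite unmodelled dynamics, which enlarge the disturbance.
3. These dynamics are known only through bounds on the amplitude and slope of their output.

This setting is due to Alamir et al. (2016), who bound the ultimate error when both controller parameters are small enough. Their conditions are only sufficient, and their final estimate treats the input gain as constant. Their bound also stays positive when the exogenous disturbance vanishes.

For the same class and the same feedback, the present paper locates the proportional gain at which boundedness is lost, and the one at which accuracy starts to degrade with the memory length. The two threshold values themselves are not treated. It also gives a new error bound, valid for a time-varying input gain on a region containing the earlier one.

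Among later works, Mohamed and Alamir (2018) tune a simple law in the presence of actuator dynamics. Chen and Woolsey (2025) limit the rate of an integral action to moderate an input-dependent disturbance. Both give sufficient conditions. Zhao (2026) obtains exact PI gain regions for non-affine systems without saturation or dependence on the control derivative.

The constant $3$ in the threshold below is in the spirit of the $3/2$ theorems for delay equations (see Liz et al., 2002), although these are not used. Lemma 4.6 adapts the classical method of trajectories of maximum deviation (see González, 2011). The ideas of bounding $\dot u$ by a small-gain argument and then showing that saturation ends come from Alamir et al. (2016).

Section 2 states the problem and Section 3 the assumptions. Section 4 proves the main result, Section 5 evaluates it on the earlier example, and Section 6 concludes.

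Throughout, $\|\boldsymbol x^{I}\|_\infty$ is the essential supremum of $|x|$ on $I$, and $\|\dot{\boldsymbol u}\|_\infty$ abbreviates $\|\dot{\boldsymbol u}^{[t-\tau,t]}\|_\infty$. Statements on derivatives hold almost everywhere, and $x_+:=\max\{x,0\}$. A signal is *ultimately in* a closed interval if its lower and upper limits belong to it.

## 2. Problem Statement

The plant is

$$\dot y=\alpha(t)\bigl[u-g(t)+\ell(t,\eta)\bigr],\qquad \dot\eta=E\bigl(\boldsymbol\eta^{[t-\tau,t]},\dot{\boldsymbol u}^{[t-\tau,t]},\boldsymbol w^{[t-\tau,t]}\bigr), \tag{1}$$

with $\tau>0$, $u\in[\underline u,\bar u]$ and an exogenous profile $\boldsymbol w\in\mathbb W$. The gain $\alpha$ is measurable with values in $[\underline\alpha,\bar\alpha]\subset(0,\infty)$. The term $g$ takes values in $[\underline g,\bar g]$ and is Lipschitz with constant $\delta_g>0$. Put $\Delta_u:=\bar u-\underline u$ and $\Delta_g:=\bar g-\underline g$.

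For a constant set-point $y_d$, the feedback is

$$u=S\bigl(\lambda(y_d-y)+z\bigr),\qquad \dot z=\lambda_f(u-z),\qquad z(0)\in[\underline u,\bar u], \tag{2}$$

where $S$ is the projection on $[\underline u,\bar u]$ and $\lambda,\lambda_f>0$. As in the earlier work, solutions are taken to exist for all $t\ge0$. Define

$$J(\lambda,\lambda_f):=\sup\ \limsup_{t\to\infty}|y(t)-y_d|,$$

where the supremum is over all closed-loop solutions of all plants satisfying the assumptions of Section 3 with given constants.

> **Problem.** Find the gains for which $J$ is finite, find those for which it can be bounded independently of $\tau$, and estimate it.

### 2.1 Relevance of the framework

Alamir et al. (2016) motivate (1) by hydraulic turbines, where moving the guide vanes creates pressure waves, and by frequency control in isolated micro grids. In the first case, $\tau$ is the round-trip time of a wave in the penstock. The dependence of $J$ on $\tau$ thus indicates how much a tuning relies on that time being short.

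## 3. Working Assumptions

An input is *admissible* if it is locally Lipschitz on $[-\tau,\infty)$, takes values in $[\underline u,\bar u]$ and extends the given input history. The constant $c_0$ in the first assumption is the one introduced in the second.

**Assumption 3.1 (Control authority margin).** The margins $\varrho^+:=\bar u-\bar g$ and $\varrho^-:=\underline g-\underline u$ satisfy $\varrho:=\min\{\varrho^+,\varrho^-\}>c_0$.

**Assumption 3.2.** There are $c_0,c_1,d_0,d_1>0$ such that, for every admissible input and every $\boldsymbol w\in\mathbb W$, the signal $\ell$ is locally Lipschitz and satisfies, for $t\ge0$,

$$|\ell|\le c_0+c_1\|\dot{\boldsymbol u}\|_\infty,\qquad |\dot\ell|\le d_0+d_1\|\dot{\boldsymbol u}\|_\infty. \tag{3}$$

Moreover, $\eta$ is bounded whenever $\dot u$ is.

These are the plant hypotheses of the earlier main result. With $\beta:=\Delta_u-\varrho$, which bounds $|u-g|$, that result asserts

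$$J\le\frac{\delta_g+d_0+d_1\delta_u}{\lambda\lambda_f},\qquad \delta_u:=\frac{\lambda\bar\alpha(\beta+c_0)+\lambda_f\Delta_u}{1-\lambda\bar\alpha c_1}, \tag{4}$$

under tuning conditions that simplify to

$$\lambda<\lambda^*:=\frac{\varrho-c_0}{\bar\alpha c_1\Delta_u},\qquad \lambda_f<\lambda\underline\alpha\,\frac{\bar\alpha c_1(\lambda^*-\lambda)}{1-\lambda\bar\alpha c_1+c_1\underline\alpha}. \tag{5}$$

## 4. Exact Conditions on the Proportional Gain and Associated Bounds on the Tracking Error

The two thresholds are

$$\lambda_s:=\frac{\varrho-c_0}{\bar\alpha c_1(\Delta_g+2\varrho)},\qquad \lambda_c:=\frac1{\bar\alpha}\max\Bigl\{\frac1{c_1},\frac{3}{d_1\tau}\Bigr\}. \tag{6}$$

They satisfy $\lambda^*\le\lambda_s<\lambda_c/2$. Write $a:=\lambda\alpha$, $\underline a:=\lambda\underline\alpha$, $\bar a:=\lambda\bar\alpha$, $p:=\lambda(y-y_d)$ and $h:=g-\ell$. The loop becomes

$$\dot p=a(u-h),\qquad u=S(z-p),\qquad \dot z=\lambda_f(u-z). \tag{7}$$

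The first lemma reduces boundedness of the error to boundedness of $\ell$.

**Lemma 4.1.** Let $b:=\bar a\beta+(\lambda_f-\underline a)_+\Delta_u$. Then $|\dot u|\le b+\bar a|\ell|$, and $\dot u=0$ where $|p|>\Delta_u$. **If** $\limsup|\ell|\le L$, **then**

$$\limsup|y-y_d|\le\Delta_u/\lambda+\bar\alpha\tau(L-\varrho)_+.$$

*Proof.* The filter keeps $z$ in $[\underline u,\bar u]$. Hence $u=\underline u$ when $p\ge\Delta_u$, and $u=\bar u$ when $p\le-\Delta_u$. Where $u$ is saturated, $\dot u=0$. Elsewhere, with $\lambda_0:=\min\{\lambda_f,\underline a\}$,

$$\dot u=a\Bigl(h-\Bigl[\bigl(1-\tfrac{\lambda_0}{a}\bigr)u+\tfrac{\lambda_0}{a}z\Bigr]\Bigr)+(\lambda_f-\lambda_0)(u-z). \tag{8}$$

The square bracket lies in $[\underline u,\bar u]$, which gives the bound on $\dot u$.

On a maximal interval where $p>\Delta_u$, one has $\dot y\le\alpha(|\ell|-\varrho)$. After $\tau$ time units in this interval, (3) gives $|\ell|\le c_0$, so $\dot y\le-\underline\alpha(\varrho-c_0)$. The interval is therefore bounded, and on it $y$ rises by at most $\bar\alpha\tau\sup(|\ell|-\varrho)_+$. The case $p<-\Delta_u$ is symmetric. $\square$

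Since (3) holds for every input, the plant must always be able to cope with the control being frozen. This constrains the present value of $\ell$.

**Lemma 4.2.** With $f:=d_0+d_1|\dot u|$,

$$|\ell(t)|\le c_0+\int_0^\tau\|\boldsymbol f^{[t-\sigma,t]}\|_\infty\,d\sigma .$$

*Proof.* Apply the input that equals $u$ up to time $t$ and is constant afterwards, and call the response $\tilde\ell$. Causality gives $\tilde\ell(t)=\ell(t)$. By (3), $|\tilde\ell(t+\tau)|\le c_0$, and the slope of $\tilde\ell$ at time $t+\tau-\sigma$ is at most $\|\boldsymbol f^{[t-\sigma,t]}\|_\infty$ in modulus. Integration gives the claim. $\square$

The integral will be estimated by the following inequality.

**Lemma 4.3.** Let $\xi:[0,T]\to[0,\infty)$ be 1-Lipschitz. Let $\mathcal P\subset(0,T]$ be countable, and suppose that $\xi$ has a zero on every segment joining two distinct points of $\mathcal P\cup\{0\}$. Put $m(\sigma):=\sup\{\xi(s):s\in\mathcal P,\ s\le\sigma\}$, with $\sup\emptyset=0$. Then

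$$\int_0^T m(\sigma)\,d\sigma\le\tfrac14\bigl(T-\xi(0)\bigr)_+^2 .$$

*Proof.* By monotone convergence, it suffices to treat a finite $\mathcal P$ with $m\not\equiv0$. Let $m$ jump at $\sigma_1<\dots<\sigma_n$ to the values $m_1<\dots<m_n=M$. The zeros of $\xi$ force $\sigma_1\ge\xi(0)+m_1$ and $\sigma_{j+1}-\sigma_j\ge m_j+m_{j+1}$. Moreover,

$$(M-m_j)(m_j+m_{j+1})-M(m_{j+1}-m_j)=m_j(2M-m_j-m_{j+1})\ge0 .$$

Summing over $j$ gives

$$\int_0^T(M-m)=M\sigma_1+\sum_{j<n}(M-m_j)(\sigma_{j+1}-\sigma_j)\ge M\bigl(\xi(0)+M\bigr).$$

Thus $\int_0^Tm\le M(T-\xi(0)-M)$. Maximizing over $M\ge0$ ends the proof. $\square$

**Lemma 4.4 (Ultimate bound on $\ell$).** **If** $\lambda<\lambda_c$, **then** for every $\lambda_f>0$ the derivative $\dot u$ is bounded and $\limsup|\ell|\le\bar L$. Here, with $K:=\bar a d_1$, one may take

$$\bar L=\frac{c_0+c_1b}{1-\bar ac_1}\quad\text{if }\bar ac_1<1,\qquad\quad \bar L=c_0+\frac{c_1(4C+Kc_0)}{d_1\nu}\quad\text{if }K\tau<3,$$

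where

$$\nu:=\frac{\min\{1,3-K\tau\}}9,\qquad H:=\beta+\frac{2K\Delta_u}{\nu\underline a},\qquad C:=d_0+d_1(b+\bar aH).$$

*Proof.* Both cases use the following fact. Suppose that a locally bounded $F\ge0$ satisfies $F(t)\le q\|\boldsymbol F^{[t-T,t]}\|_\infty+C'$ for large $t$, with $q<1$. Taking running suprema shows that $F$ is bounded. Taking upper limits then gives $\limsup F\le C'/(1-q)$.

If $\bar ac_1<1$, apply this fact to $|\dot u|\le b+\bar ac_0+\bar ac_1\|\dot{\boldsymbol u}\|_\infty$ and use (3).

Now let $K\tau<3$. Put $\tau_0:=\nu/K$ and $x:=(|\ell|-H)_+$. The proof has three steps.

**Step 1: the control moves fast only during short crossings.** On a connected component of $\{t:x(t)>0\}$, the derivative $\dot p$ has constant sign and $|\dot p|\ge\underline a(H-\beta)=2\Delta_u/\tau_0$. The times of this component at which $|p|\le\Delta_u$, if any, therefore form an interval of length at most $\tau_0$. Call it a *crossing*, and call its left endpoint an *entry time*.

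The function $x$ has a zero on every segment joining two entry times. By Lemma 4.1, $f\le C+Kx$ during crossings and $f\le C$ at other times.

**Step 2: estimate at an entry time.** Let $t\ge2(\tau+\tau_0)$ belong to a crossing with entry time $t_0$, and let $D:=\|\boldsymbol f^{[t-2\tau-2\tau_0,t]}\|_\infty$. By (3), $x$ is $D$-Lipschitz on $[t-\tau-2\tau_0,t]$. Apply Lemma 4.3 with

$$T=\tau+\tau_0,\qquad \xi(\sigma)=x(t_0-\sigma)/D,\qquad \mathcal P=\{\sigma\in(0,T]:t_0-\sigma\text{ is an entry time}\}.$$

Every time in a crossing follows its entry time by at most $\tau_0$. Hence, for $0<\sigma\le\tau$,

$$\|\boldsymbol f^{[t_0-\sigma,t_0]}\|_\infty\le C+KD\bigl(m(\sigma+\tau_0)+\tau_0\bigr).$$

Lemmas 4.2 and 4.3 now give

$$D\xi(0)\le c_0+C\tau+KD\Bigl[\tau\tau_0+\tfrac14\bigl(\tau+\tau_0-\xi(0)\bigr)_+^2\Bigr].$$

Set $v:=K\xi(0)$, multiply by $K/D$ and use $K\tau\le3-9\nu$:

$$v\le\frac{Kc_0+3C}{D}+3\nu+\tfrac14(3-8\nu-v)_+^2 .$$

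**Step 3: contraction.** If $v>1-2\nu$, the last two terms sum to at most $3\nu+(1-3\nu)^2\le1-2\nu$, because $\nu\le1/9$. So $v\le1-2\nu+(Kc_0+3C)/D$ in every case. Consequently,

$$f(t)\le C+K\bigl(x(t_0)+D\tau_0\bigr)=C+D(v+\nu)\le(1-\nu)D+4C+Kc_0 .$$

The resulting bound on $f(t)$ also holds outside crossings. The initial fact shows that $f$ is bounded with $\limsup f\le(4C+Kc_0)/\nu$, and (3) gives the claim. $\square$

The next two lemmas provide finer estimates when $\varepsilon:=\lambda_f/\underline a<1/2$. They involve the constants

$$k:=\frac{1-\varepsilon}{1-2\varepsilon},\qquad \kappa:=\frac{1+\gamma}{1-\gamma},\qquad \mu:=\kappa+(1+\kappa)\frac{\bar\alpha}{\underline\alpha},$$

where $\gamma:=0$ for $\varepsilon\le1/4$, and otherwise

$$\gamma:=\sqrt\varepsilon\,e^{-(\pi-\arctan\omega)/\omega},\qquad \omega:=\sqrt{4\varepsilon-1}.$$

Since $\gamma\le e^{-3\pi/4}/\sqrt2$, one has $1\le\kappa<1.15$.

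**Lemma 4.5 (Disturbance of bounded range).** Let $\varepsilon<1/2$. Consider a bounded solution of (7), where $S$ is either the saturation or the identity (read $\bar u=-\underline u=\infty$ in that case). **If** $h$ is ultimately in an interval $[h^-,h^+]$ of length $W$ that meets $[\underline u,\bar u]$, **then**, with $Y:=W/(1-2\varepsilon)$:

- $u$ is ultimately in $[h^--\varepsilon Y,\,h^++\varepsilon Y]$;
- $\limsup|\dot u|\le\bar akW$;
- $\limsup|p|\le kW$ when $S$ is the identity.

*Proof.* Let $u^-$ and $u^+$ be the lower and upper limits of $u$, and let $U:=u^+-u^-$. Then $z$ is ultimately in $[u^-,u^+]$.

We show that $u^+\le h^++\varepsilon U$. This is clear if the right side is at least $\bar u$. Otherwise, take $\zeta>0$ with $c:=h^++\varepsilon U+2\zeta<\bar u$. At large times, $z-p\ge c$ implies $u\ge c$ and

$$\tfrac{d}{dt}(z-p)=\lambda_f(u-z)-a(u-h)\le\lambda_f(U+\zeta)-\underline a(\varepsilon U+\zeta)=-(\underline a-\lambda_f)\zeta .$$

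So eventually $z-p\le c$, and hence $u\le c$. Letting $\zeta\to0$ proves the inequality.

Symmetrically, $u^-\ge h^--\varepsilon U$. Therefore $U\le W+2\varepsilon U$, that is, $U\le Y$, and the first item follows. Every convex combination of $u$ and $z$ is then ultimately within $W+\varepsilon Y=kW$ of $h$. The second item follows from (8) with $\lambda_0=\lambda_f$, and the third from $\dot p=a(z-h-p)$. $\square$

**Lemma 4.6 (Disturbance of bounded slope).** **If** $\varepsilon<1/2$, $S$ is the identity and $|\dot h|\le D$ with $D>0$, **then** $p$ and $u-h$ are bounded, and

$$\limsup|p|\le\kappa D/\lambda_f,\qquad \limsup|\dot u|\le\mu D .$$

*Proof.* Put $x:=-\lambda_fp/D$ and $v:=\lambda_f(h-u)/D$. Let a prime denote differentiation with respect to the time $\int_0^ta$. Then

$$x'=v,\qquad v'=-v+\tilde\varepsilon\,(\dot h/D-x),\qquad \tilde\varepsilon:=\lambda_f/a\in[\lambda_f/\bar a,\ \varepsilon].$$

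Without forcing, $V:=(x+v)^2+v^2$ satisfies

$$V'=-2\tilde\varepsilon(x+v)^2-2(1-\tilde\varepsilon)v^2\le-2(\lambda_f/\bar a)V.$$

By linearity, we may thus assume $x(0)=v(0)=0$.

Consider a maximal interval on which $v>0$. It starts from a point $(x_0,0)$. Since $v'\le-v+\varepsilon(1-x)_+$, necessarily $x_0<1$. On this interval $v$ is a function of $x$, and for $x\le1$,

$$\frac{d}{dx}\frac{v^2}{2}\le-v+\varepsilon(1-x).$$

Equality holds along the solution of $X''+X'+\varepsilon(X-1)=0$ that starts at rest from $x_0$. Solving this equation shows that $X$ increases to $1$ and arrives with speed $\gamma(1-x_0)$, in infinite time if $\varepsilon\le1/4$. The right side of the inequality decreases in $v$, so $v$ stays below the phase curve of $X$. In particular, $v\le\gamma(1-x_0)$ if $x$ reaches $1$. Beyond that point, $(x+v)'\le0$. Hence $x\le1+\gamma(1-x_0)$ throughout the interval.

Let $M$ be the maximum of $|x|$ on any finite horizon. A positive maximum of $x$ is a limit of values taken while $v>0$, and a negative minimum is treated symmetrically. Thus $M\le1+\gamma(1+M)$, that is, $M\le\kappa$. The equation for $v$ then gives $|v|\le\varepsilon(1+\kappa)$. Finally, $\dot u=D(x+av/\lambda_f)$ yields $|\dot u|\le\mu D$. $\square$

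The converse statements require plants that satisfy (3) for every input, and not only along one trajectory. To construct them, define

$$B(t):=\operatorname*{ess\,sup}_{s\in[t-\tau,t]}|\dot u(s)|\min\{c_1,\ d_1(s+\tau-t)\}.$$

If $|\dot u|\ge R$ on a subset of $[t-T,t]$ of positive measure, with $T<\tau$, then

$$\|\dot{\boldsymbol u}\|_\infty\ge R,\qquad B(t)\ge R\min\{c_1,d_1(\tau-T)\}. \tag{9}$$

**Lemma 4.7 (A worst-case plant).** Let $0<c<c_0$. Consider the scalar system with output $\ell=\eta$ given by

$$\dot\eta=\bigl(d_0+d_1\|\dot{\boldsymbol u}\|_\infty\bigr)\bigl[(1-|\chi|)w-\chi\bigr],\qquad \chi:=\operatorname{sgn}(\eta)\min\Bigl\{1,\frac{(|\eta|-c-B)_+}{c_0-c}\Bigr\},$$

with $|w|\le1$ and $|\eta(0)|\le c+B(0)$. It satisfies Assumption 3.2. For a given input, a suitable choice of $w$ and $\eta(0)$ produces any locally Lipschitz $\ell$ such that

$$|\ell|\le c+B,\qquad |\dot\ell|\le d_0+d_1\|\dot{\boldsymbol u}\|_\infty. \tag{10}$$

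*Proof.* The right side is Lipschitz in $\eta$, and the square bracket has modulus at most $1$. This gives well-posedness and the slope bound in (3).

For almost every $s$, the function $t\mapsto|\dot u(s)|\min\{c_1,d_1(s+\tau-t)_+\}$ decreases on $t\ge s$ at a rate of at most $d_1\|\dot{\boldsymbol u}\|_\infty$. So $B(t)+d_1\int_0^t\|\dot{\boldsymbol u}\|_\infty$ is nondecreasing. Wherever $|\eta|>c_0+B$, the quantity $|\eta|$ decreases at the larger rate $d_0+d_1\|\dot{\boldsymbol u}\|_\infty$. Therefore $|\eta|\le c_0+B\le c_0+c_1\|\dot{\boldsymbol u}\|_\infty$ at all times.

Under (10) one has $\chi=0$, so it suffices to take $w=\dot\ell/(d_0+d_1\|\dot{\boldsymbol u}\|_\infty)$. $\square$

These lemmas lead to the main result.

**Proposition 4.1 (Main result).** **If** Assumptions 3.1 and 3.2 hold, **then**:

1. For $\lambda<\lambda_c$ and every $\lambda_f>0$, the signals $y,z,\eta,\dot u$ are bounded and
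$$J\le\Delta_u/\lambda+\bar\alpha\tau(\bar L-\varrho)_+. \tag{11}$$

2. For $\lambda>\lambda_c$ and every $\lambda_f>0$, one has $J=\infty$. Some plant of the class has a solution whose error peaks grow exponentially.

3. Suppose that
$$\lambda<\lambda_s,\qquad \lambda_f<\lambda\underline\alpha\,\frac{\bar\alpha c_1(\lambda_s-\lambda)}{1-\lambda\bar\alpha c_1}. \tag{12}$$
Then $\varepsilon<1/2$, saturation ends in finite time and, for every $\tau$,
$$\frac{A}{\sqrt2\,\lambda}\le J\le\frac1\lambda\Bigl[\min\Bigl\{k\Delta_g,\frac{\kappa\delta_g}{\lambda_f}\Bigr\}+\min\Bigl\{2k(c_0+c_1r),\frac{\kappa(d_0+d_1r)}{\lambda_f}\Bigr\}\Bigr], \tag{13}$$
where
$$r:=\frac{\min\{\bar ak\Delta_g,\ \mu\delta_g\}+2\bar akc_0}{1-2\bar akc_1},\qquad A:=\min\Bigl\{\frac{\Delta_g}2,\frac{\delta_g}{\lambda_f}\Bigr\}+\min\Bigl\{c_0,\frac{d_0}{\lambda_f}\Bigr\}.$$

4. For $\lambda>\lambda_s$ and every $\lambda_f>0$, one has $\liminf_{\tau\to\infty}J/\tau>0$, all other constants being fixed.

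**Proof of item 1.** Combine Lemmas 4.1 and 4.4 with Assumption 3.2.

**Proof of item 2.** Here $\bar ac_1>1$ and $K\tau>3$. Take $\alpha\equiv\bar\alpha$ and $g$ constant. For $q>1$, put

$$T_*:=\tau\Bigl[\frac{q^2+1}3+\frac{q-1}6\Bigr].$$

Since $T_*\to2\tau/3$ as $q\to1$, one can fix $q>1$ and $T\in(T_*,\tau)$ such that

$$q<\bar ac_1,\qquad 3q<K\tau,\qquad q<K(\tau-T). \tag{14}$$

Let $\zeta:=(T-T_*)/2$. Say that the loop is *at level $L$* at time $t_0$ if $(p,\ell)(t_0)=\pm(\Delta_u,L)$ and $|\dot u|\ge\bar aL-b$ on a subset of $[t_0-\zeta,t_0]$ of positive measure.

Start from such a state, with the plus sign for definiteness. Move $\ell$ linearly to $0$ in time $q^2\tau/3$, then linearly to $-qL$ in time $\tau/3$, and hold it there until $p=-\Delta_u$. Since $|u-g|\le\beta$, on bounded horizons

$$\frac{p(t)}{\bar aL}=\frac1L\int_{t_0}^t\ell+O(1/L),$$

uniformly in $z(t_0)$. The first term equals $(q^2-q)\tau/6>0$ at the end of the ramps. It then has slope $-q$ and vanishes at $t_0+T_*$.

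For all large $L$, therefore, $p$ goes from $\Delta_u$ to $-\Delta_u$ during the hold. This passage takes less than $\zeta$ and ends at a time $t_1\le t_0+T_*+\zeta$. Meanwhile $u$ goes from $\underline u$ to $\bar u$, and (8) gives $|\dot u|\ge\bar aqL-b$ while it is unsaturated. So the loop is at level $qL$ at time $t_1$.

On $[t_0,t_1]$, (9) and (14) give, for large $L$,

$$B\ge(\bar aL-b)\min\{c_1,d_1(\tau-T)\}\ge qL\ge|\ell|,\qquad d_1\|\dot{\boldsymbol u}\|_\infty\ge d_1(\bar aL-b)\ge\frac{3qL}\tau\ge|\dot\ell| .$$

Thus (10) holds, and the construction can be repeated indefinitely. To start it, take $p(0)=\Delta_u$, $\eta(0)=L$ and an input history ending with a ramp of slope $-\bar aL$ down to $\underline u$. Lemma 4.7 realizes the resulting trajectory. Each step lasts less than $\tau$, multiplies the level by $q$, and contains a peak of $|p|$ of the order of that level.

**Proof of item 3.** Put $\theta:=\varepsilon+(1-\varepsilon)\bar ac_1$ and $\theta_s:=\lambda_s\bar\alpha c_1<1/2$. Condition (12) gives $\varepsilon<\theta<\theta_s$. In particular,

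$$1-2\bar akc_1=\frac{1-2\theta}{1-2\varepsilon}>0 .$$

By item 1, all signals are bounded. Let $L:=\limsup|\ell|$ and $R:=\limsup|\dot u|$, so that $L\le c_0+c_1R$.

Apply Lemma 4.5 to the interval $[\underline g-L,\bar g+L]$, for which $(1-2\varepsilon)Y=\Delta_g+2L$. It gives $R\le\bar a(1-\varepsilon)Y$, hence $L\le c_0+(\theta-\varepsilon)Y$. It follows that

$$(1-2\theta)Y\le\Delta_g+2c_0=(1-2\theta_s)(\Delta_g+2\varrho). \tag{15}$$

Thus $Y<\Delta_g+2\varrho$, and $L+\varepsilon Y=(Y-\Delta_g)/2<\varrho$. By the same lemma, $u$ is ultimately in a compact subinterval of $(\underline u,\bar u)$. Saturation therefore ends.

From then on, (7) is linear. Split the solution into a response to $g$ and a response to $-\ell$. The first is bounded by Lemma 4.6, and hence so is the second. Lemmas 4.5 and 4.6 give

$$R\le\min\{\bar ak\Delta_g,\mu\delta_g\}+2\bar ak(c_0+c_1R),$$

that is, $R\le r$. Consequently $L\le c_0+c_1r$ and $\limsup|\dot\ell|\le d_0+d_1r$. Applying both lemmas to each component of $p$, from arbitrarily late initial times, yields the upper bound in (13).

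For the lower bound, take $\alpha\equiv\underline\alpha$. Let $g$ and $-\ell$ be sinusoids of frequency $\lambda_f$, in phase, centred at $(\underline g+\bar g)/2$ and $0$, whose amplitudes are the two terms of $A$. These are admissible. Once saturation has ended, the transfer function from $h$ to $p$ is $-\underline as/(s^2+\underline as+\underline a\lambda_f)$. Its modulus at $s=i\lambda_f$ is $(1+(1-\varepsilon)^2)^{-1/2}\ge1/\sqrt2$.

**Proof of item 4.** By symmetry, assume $\varrho=\varrho^-$. The inequality $\lambda>\lambda_s$ reads $c_0+\bar ac_1(\Delta_g+2\varrho)>\varrho$. One can thus choose $c\in(0,c_0)$, $L>\varrho$ and $R>0$ such that

$$R<v_2:=\bar a(\Delta_g+\varrho+L),\qquad L\le c+c_1R .$$

Take $\alpha\equiv\bar\alpha$. Let $(g,\ell)$ alternate between the *push* value $(\underline g,L)$ and the *release* value $(\bar g,-L)$, with linear transitions of duration $\max\{\Delta_g/\delta_g,\,2L/d_0\}$. Then:

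- $|\dot p|\le\bar a(\beta+L)$ at all times;
- $\dot p\ge v_1:=\bar a(L-\varrho)$ under push;
- $\dot p=-v_2$ under release, as long as $u=\underline u$.

A cycle starts under push with $p=P$, where $P$ is large. Switch to release and wait until $z-p$ reaches $\underline u$, which happens with $p\in[0,\Delta_u]$. The control has then been equal to $\underline u$ for a time of order $P$, so $z-\underline u$ is exponentially small in $P$. It therefore leaves saturation with

$$\dot u=v_2-\lambda_f(z-\underline u)>R .$$

Wait for a positive time, at most $1$, during which $\dot u>R$. Then switch to push until $p=P$ again.

A cycle lasts at most $T_P:=(1/v_1+1/v_2)P+C_1$, where $C_1$ depends on neither $P$ nor $\tau$. For large $\tau$, choose $P$ so that $2T_P=\tau-c_1/d_1$. Let the input history end with a ramp of slope $-R$ down to $\underline u$. Then (9) gives $B\ge c_1R$ at all times. Since $|\ell|\le L$ and $|\dot\ell|\le d_0$, condition (10) holds. By Lemma 4.7, $J\ge P/\lambda$, and $P$ is an increasing affine function of $\tau$. $\square$

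**Remark 4.1 (Comparison with the earlier result).** Region (12) strictly contains region (5). Moreover, $r<\delta_u$. To see this, put $\bar Y:=(\Delta_g+2c_0)/(1-2\theta)$, which is less than $\Delta_g+2\varrho$ by (15). Then $r\le\bar a(1-\varepsilon)\bar Y$, so

$$(1-\bar ac_1)r\le\bar a(1-\theta)\bar Y=\tfrac{\bar a}2(\bar Y+\Delta_g+2c_0)<\bar a(\beta+c_0).$$

The upper bound in (13) is therefore strictly smaller than (4) when $\varepsilon\le1/4$, and strictly smaller than $\kappa$ times (4) otherwise. Unlike (4), it tends to zero with $(\delta_g,c_0,d_0)$. Under (12), this gives $y\to y_d$ whenever $g$ is constant and (3) holds with $c_0=d_0=0$.

**Remark 4.2 (A factor above one is needed when $\varepsilon>1/4$).** Region (5) contains such tunings when $\varrho^+=\varrho^-$ and $\Delta_g,c_0,c_1$ are small. Take $\alpha\equiv\underline\alpha$ and $\ell\equiv0$. The impulse response from $\dot g$ to $y$ is then a damped sine with $L^1$ norm $\coth(\pi/(2\omega))/(\lambda\lambda_f)$. A square wave $\dot g=\pm\delta_g$ of the same period attains this gain, and it is admissible for small $\delta_g$. Hence (4) fails in this range when $d_0$ and $d_1$ are small enough.

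**Remark 4.3 (Tightness).** Under (12) with $d_0\ge\lambda_fc_0$, the two sides of (13) differ by a factor of at most $2\sqrt2/(1-2\theta)$. Indeed, $\kappa\le2k$ and $\mu\le2\bar ak/\lambda_f$, so the square bracket in (13) is at most $2kA/(1-2\bar akc_1)\le2A/(1-2\theta)$. For $\lambda_s<\lambda<1/(\bar\alpha c_1)$, items 1 and 4 show that $J$ is of exact order $\tau$ as $\tau\to\infty$.

## 5. Illustrative Example

Consider the class defined by the constants reported by Alamir et al. (2016):

$$\Delta_u=4,\quad \Delta_g=1,\quad \varrho^\pm=1.5,\quad \delta_g=0.05,\quad \alpha\in[0.1,0.3],\quad \tau=10,$$

$$(c_0,c_1,d_0,d_1)=(0.05,\ 0.07,\ 0.2,\ 0.42).$$

These values give $\lambda_s\approx17.3$ and $\lambda_c\approx47.6$. The table evaluates the bounds for three tunings, the first being the one used in that paper.

| $(\lambda,\lambda_f)$ | Earlier bound (4) | New upper bound | Lower bound |
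|---|---|---|---|
| $(17,\ 0.0102)$ | $50.6$ | $0.091$, by (13) | $0.022$ |
| $(10,\ 0.19)$ | $2.49$ | $0.070$, by (13) | $0.022$ |
| $(30,\ 1)$ | not applicable | $8.81$, by (11) | not evaluated |

The earlier paper also simulates $\lambda=170$ and observes poor tracking. Since $170>\lambda_c$, no choice of $\lambda_f$ keeps the whole class bounded at this gain. With $\tau=0.1$ and the other constants unchanged, one has $\lambda_c\approx238$. The same gain then yields bounded trajectories for every $\lambda_f$, even though the small-gain quantity $\lambda\bar\alpha c_1$ equals $3.57$.

## 6. Conclusion and Future Works

For the saturated PI law (2) and the class of Section 3, the threshold $\lambda_c$ separates a finite worst-case error from an infinite one, whatever the integral gain. The threshold $\lambda_s$ separates the proportional gains for which some fixed $\lambda_f$ gives an error bounded uniformly in $\tau$ from those for which none does. The cases $\lambda=\lambda_s$ and $\lambda=\lambda_c$ are not settled here. The range of $\lambda_f$ in (12) is only shown to be sufficient, and finding the largest such range is a natural next step.
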